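# On the Complexity of Dual Cones: A co-NP-Complete Cone whose Dual is P^NP-Complete under Randomised Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Membership of the copositive cone is co-$\mathcal{NP}$-complete. This led to the expectation that membership of its dual, the completely positive cone, is $\mathcal{NP}$-hard and even $\mathcal{NP}$-complete, and Dickinson and Gijben proved the hardness. We ask what the complexity of a cone implies about its dual in general.

We construct a sequence of polyhedral cones, with polynomially bounded coefficients, whose membership problem is co-$\mathcal{NP}$-complete and whose dual membership problem is $\mathcal{P}^{\mathcal{NP}}$-complete under randomised many-one reductions. Both hardness results hold with inverse polynomial tolerance. Thus the upper bound given by the ellipsoid method is attained, and duality does not take co-$\mathcal{NP}$ to $\mathcal{NP}$ unless the polynomial hierarchy collapses. For families of cones indexed by strings, and with polynomial advice allowed, the two complexities can be chosen independently among co-$\mathcal{NP}$, $\mathcal{P}^{\mathcal{NP}[\log]}$ and $\mathcal{P}^{\mathcal{NP}}$.

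For non-polyhedral cones, strong membership can be co-$\mathcal{NP}$-complete while strong membership of the dual is in $\mathcal{P}$. On the positive side, if a proper cone and its complement are both given by existential formulas over the reals, then exact conic feasibility and infeasibility both reduce to the existential theory of the reals.

## 1 Introduction

Conic reformulation moves the difficulty of an optimisation problem into a convex cone. Well known instances are the copositive formulation of the stability number by de Klerk and Pasechnik (2002) [4] and the completely positive formulation of mixed binary quadratic programs by Burer (2009) [3]. Every such formulation has a dual, so it is natural to ask how the complexity of a cone $K$ is related to that of

$$K^*=\{y \mid \langle x,y\rangle\ge 0 \text{ for all } x\in K\}.$$

Murty and Kabadi (1987) [12] showed that strong (that is, exact) membership of the copositive cone is co-$\mathcal{NP}$-complete. Dickinson and Gijben (2014) [5] record that this was widely taken to imply $\mathcal{NP}$-hardness for the completely positive cone. They supplied a proof, using the theorem of Yudin and Nemirovski (1976) [20]. They left open the conjecture of Jarre and Schmallowsky (2009) [8] that the problem is also in $\mathcal{NP}$. Two general questions lie behind this history. Suppose that strong membership of $K$ is co-$\mathcal{NP}$-complete.

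1. Must membership of $K^*$ be in $\mathcal{NP}$, at least when $K$ is polyhedral and has small coefficients?
2. Must strong membership of $K^*$ be $\mathcal{NP}$-hard?

The closest general results concern Turing reductions. Friedland and Lim (2016) [6] proved that the weak membership problems of a proper cone and its dual reduce to each other, given suitable interior points. For rational polyhedra, the work of Grötschel, Lovász and Schrijver (1988) [7] gives the same for strong membership. Turing reductions do not distinguish $\mathcal{NP}$ from co-$\mathcal{NP}$, so in the first question they only place $K^*$ in $\mathcal{P}^{\mathcal{NP}}$. For the second question, Tarasov and Vyalyi (2008) [17] showed that exact semidefinite feasibility is as hard as comparing numbers given by arithmetic circuits, although semidefiniteness is easy to test. This suggests that exact problems may behave differently.

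Under the usual complexity assumptions, we answer both questions in the negative.

Our main result, Theorem 4.4, gives polyhedral cones with co-$\mathcal{NP}$-complete membership whose duals are $\mathcal{P}^{\mathcal{NP}}$-complete under randomised many-one reductions. Every rational point outside these cones has a short proof that it is outside. Yet, unless the polynomial hierarchy collapses, the inequalities defining the cones do not all have short proofs of validity. This failure is one-sided, since such a cone in $\mathcal{NP}$ always has its dual in co-$\mathcal{NP}$.

In Section 5 we allow polynomial advice and families indexed by strings. Assuming that the hierarchy does not collapse, we determine which pairs from $\mathcal{NP}$, co-$\mathcal{NP}$, $\mathcal{P}^{\mathcal{NP}[\log]}$ and $\mathcal{P}^{\mathcal{NP}}$ occur for a cone and its dual. In particular, both can have the complexity of co-$\mathcal{NP}$.

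In Section 6 we find all pairs of strong membership problems that occur when both weak membership problems are easy, which settles the second question. We then prove a duality theorem for exact problems which does hold. It extends, for rational data, a complexity result of Ramana (1997) [15] for semidefinite programming (see also Naldi and Sinn (2021) [13]).

Our cones are constructed for the purpose, and we do not decide the conjecture of Jarre and Schmallowsky. The constructions borrow several ideas. Krentel (1988) [10] expressed $\mathcal{P}^{\mathcal{NP}}$ computations as maximisation problems, and Valiant and Vazirani (1986) [18] isolated witnesses by hashing. Nemirovski (1994) [14] used a maximum of terms with decreasing offsets to reveal hidden directions one at a time. We also use a standard list size bound for Reed–Solomon codes.

Section 2 fixes the notation, and Section 3 contains definitions, known results and a technical lemma.

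## 2 Notation

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the sum and maximum norms. Norms of polynomials refer to their coefficient vectors. For a real number $a$ we put $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. A cone is *proper* if it is closed, convex, pointed and full-dimensional.

The closed ball with centre $a$ and radius $\delta$ is $S(a,\delta)$. The set $S(K,\delta)$ consists of the points within distance $\delta$ of $K$, and $S(K,-\delta)=\{x\mid S(x,\delta)\subseteq K\}$.

The class $\mathcal{P}^{\mathcal{NP}}$ consists of the languages decidable in polynomial time with an $\mathcal{NP}$ oracle. In $\mathcal{P}^{\mathcal{NP}[\log]}$ only logarithmically many queries are allowed. The suffix "/poly" allows a polynomially long advice string which depends only on the input length. By Yap (1983) [19], the polynomial hierarchy collapses if $\mathcal{NP}\subseteq$ co-$\mathcal{NP}$/poly. Unless otherwise stated, reductions are deterministic polynomial time many-one reductions.

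## 3 Problems for Convex Cones

A *family* $K$ consists of proper cones $K_z$ indexed by binary strings $z$. A *sequence* is indexed instead by positive integers written in unary. The index is part of the input to the following problems.

**Definition 3.1.** The *strong membership problem* MEM($K$) asks whether a rational vector $y$ lies in $K_z$. In the *weak membership problem* WMEM($K$) we are also given a rational $\delta>0$, and must correctly assert either that $y\in S(K_z,\delta)$ or that $y\notin S(K_z,-\delta)$.

A reduction to WMEM must map positive instances into $S(K_z,-\delta)$ and negative instances outside $S(K_z,\delta)$.

**Definition 3.2.** A family or sequence is *well described* if the following hold.

1. Each $K_z\subseteq\mathbb{R}^N$ is defined by rational linear inequalities, each of encoding length polynomial in $|z|$.
2. From $z$ we can compute, in polynomial time, the dimension $N$, rational vectors $a,a^*$ and a rational $\rho>0$ with $S(a,\rho)\subseteq K_z$ and $S(a^*,\rho)\subseteq K_z^*$.

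As in [7], the inequalities are not part of the input. By Cramer's rule the extreme rays have generators of polynomial encoding length, so the dual family is well described too. The next lemma collects what is known.

**Lemma 3.3.** *Let $K$ be well described.*

1. *MEM($K^*$) is polynomial time Turing reducible to MEM($K$).*
2. *If MEM($K$) is in $\mathcal{NP}$, then MEM($K^*$) is in co-$\mathcal{NP}$. The same holds with polynomial advice.*

*Proof.* For the first part, intersect $K_z$ with a cube $[-\lambda,\lambda]^N$ containing $S(a,\rho)$. The minimum of $\langle y,\cdot\rangle$ over this polytope is zero if $y\in K_z^*$. Otherwise it is negative and attained at a vertex, so it is at most $-2^{-p}$ for a fixed polynomial $p$ in the input length.

Given a membership oracle for a convex body with known inner and outer balls, the Yudin–Nemirovski theorem approximates such a minimum within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. See [7, Section 4.3] and [5, Section 3]. This separates the two cases.

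For the second part, guess a short generator $x$ of an extreme ray with $\langle x,y\rangle<0$, together with a certificate that $x\in K_z$. □

We next rewrite a $\mathcal{P}^{\mathcal{NP}}$ computation as a series of maximisation problems with small values and unique solutions.

A *scoring system* has polynomially bounded parameters $k,m,C\ge1$, computable in polynomial time from $n$ in unary. Its instances are strings $\sigma=(z,r)$, where $|z|=n$ and the *seed* $r$ has a prescribed polynomial length. For $v_1,\dots,v_k\in\{0,1\}^m$ it provides polynomial time computable values

$$c_\sigma(v_1,\dots,v_i)\in\{0,\dots,C\}\quad(1\le i\le k),\qquad \mathrm{out}_\sigma(v_1,\dots,v_k)\in\{0,1\}.$$

The *greedy path* chooses $w_i$ to maximise $c_\sigma(w_1,\dots,w_{i-1},\cdot)$, and stops as soon as the maximiser is not unique. We call $\sigma$ *good* if all of $w_1,\dots,w_k$ are obtained in this way.

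**Lemma 3.4.** *Every $L\in\mathcal{P}^{\mathcal{NP}}$ has a scoring system with the following properties.*

1. *If $\sigma=(z,r)$ is good, then $\mathrm{out}_\sigma(w_1,\dots,w_k)=1$ if and only if $z\in L$.*
2. *For each $z$ and a uniformly random $r$, the instance $(z,r)$ is good with probability at least $1-2^{-n-1}$. Hence some seed $r_n$ is good for all $z$ of length $n$.*
3. *For every seed, $\max_v c_\sigma(v)$ is at least $2$ if $z$ encodes a satisfiable formula, and equals $1$ otherwise.*

*Proof.* Take an oracle machine for $L$ which runs in polynomial time and asks exactly $k$ queries, whatever answers it receives. We may assume that each query asks whether the set $W\subseteq\{0,1\}^p$ accepted by some circuit is nonempty, where $p$ depends only on $n$. By adding a query, we may assume that the first one asks whether $z$ encodes a satisfiable formula.

Let $\tau$ be the least even integer with $\tau\ge n+4+\log_2k$, and let $T=32\tau$. The seed specifies a polynomial of degree less than $\tau$ over $\mathbb{F}_{2^p}$, and hence a $\tau$-wise independent map $h:\{0,1\}^p\to\{0,1\}^p$. For $0\le j\le p$, let $W_j$ consist of the $u\in W$ for which $h(u)$ begins with $j$ zeros.

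For a given query we score strings as follows, using exactly one encoding for each object.

- The word "no" scores $1$.
- A pair $(j,U)$ with $U\subseteq W_j$ and $1\le|U|\le T$ scores $1+jT+|U|$.
- Every other string scores $0$.

A string is read as the answer "yes" if it scores at least $2$, and as "no" otherwise. The answers read from $v_1,\dots,v_{i-1}$ determine the query for which $v_i$ is scored, and all $k$ answers determine $\mathrm{out}_\sigma$. A maximiser always gives the correct answer, which proves the first and third properties.

The maximiser is unique if $W$ is empty, or if the last nonempty $W_j$ has at most $T$ elements. This is automatic when $|W|\le T$. Otherwise choose $j$ such that $\mu=2^{-j}|W|$ lies in $(T/4,T/2]$.

Bellare and Rompel (1994) [2] showed that a sum $Z$ of $\tau$-wise independent $[0,1]$-valued variables with mean $\mu$ satisfies $\Pr[|Z-\mu|\ge a]\le8((\tau\mu+\tau^2)/a^2)^{\tau/2}$ for even $\tau\ge4$ and $a>0$. Taking $a=\mu>8\tau$, we find that $1\le|W_j|\le T$ except with probability $8\cdot2^{-\tau}$. In that event the last nonempty set also has at most $T$ elements.

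The queries of the correct computation do not depend on $r$. The total probability of failure is therefore at most $8k2^{-\tau}\le2^{-n-1}$. □

## 4 A co-NP Cone and its Dual

Fix a $\mathcal{P}^{\mathcal{NP}}$-complete language $L$ to which the reductions can be taken to increase length, and a scoring system for it from Lemma 3.4. We drop the subscript $\sigma$ from $c$ and $\mathrm{out}$. Put

$$D_i=(k+1-i)(C+1),\qquad H=D_1+C,$$

and let $q$ be the least prime greater than $mH^2$.

Let $X$ be the polytope of nonnegative vectors $x=(x_{i,j,a,b})$, indexed by $1\le i\le k$, $1\le j\le m$ and $a,b\in\mathbb{F}_q$, which satisfy

$$\sum_{b}x_{i,j,a,b}\le H\qquad\text{for all } i,j,a.$$

For a binary string $u$ of length $j$, let $p_u(a)=\sum_{l=1}^ju_la^{l-1}\in\mathbb{F}_q$. For $v\in\{0,1\}^m$, let $v[j]$ be its prefix of length $j$, and define

$$g_{i,v}(x)=\min_{j,a}\ x_{i,j,a,p_{v[j]}(a)},\qquad L_i(x)=\{v\mid g_{i,v}(x)\ge1\}.$$

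Each $g_{i,v}$ is concave and maps $X$ into $[0,H]$. The next lemma says that a point can make $g_{i,v}$ large only by revealing $v$.

**Lemma 4.1.** *For rational $x\in X$, the list $L_i(x)$ has at most $H$ elements and can be computed in polynomial time.*

*Proof.* Call a string $u$ of length $j$ *heavy* if $x_{i,j,a,p_u(a)}\ge1$ for all $a$. Suppose that $H+1$ strings of length $j$ were heavy. For each $a$, at most $H$ values of $b$ have $x_{i,j,a,b}\ge1$, so two of the $H+1$ polynomials agree at $a$. Any two of them agree at fewer than $m$ points. This gives $q\le\binom{H+1}{2}m\le mH^2$, a contradiction.

A string belongs to $L_i(x)$ exactly when all its nonempty prefixes are heavy. We can therefore build the list one bit at a time, never keeping more than $H$ prefixes. □

Fix an instance $\sigma$. Let $\ell$ be the step at which its greedy path meets a tie, with $\ell=k+1$ if $\sigma$ is good. For $i\le\min\{\ell,k\}$, let $c_i$ be the largest score at step $i$. We define $f_\sigma=\max\{T_1,\dots,T_\ell\}$ on $X$, where

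$$T_i(x)=D_i+c_i-g_{i,w_i}(x)\quad(i<\ell),\qquad T_\ell=\begin{cases}D_\ell+c_\ell&\text{if }\ell\le k,\\ \mathrm{out}(w_1,\dots,w_k)&\text{if }\ell=k+1.\end{cases}$$

**Lemma 4.2.** *The function $f_\sigma$ is convex and maps $X$ into $[0,H]$. Its minimum is $0$ if $\sigma$ is good and $z\notin L$, and is at least $1$ otherwise. Moreover, $f_\sigma(0)=D_1+c_1$.*

*Proof.* Every term is convex and at most $H$. The last term is a nonnegative integer, which is zero exactly when $\sigma$ is good and $z\notin L$. In that case set $x_{i,j,a,b}=H$ when $b=p_{w_i[j]}(a)$, and set all other coordinates to zero. Then $x\in X$ and $g_{i,w_i}(x)=H$ for all $i$, so $f_\sigma(x)=0$.

At $x=0$ the first term is $D_1+c_1$, and all others are less than $D_1$. □

The definition of $f_\sigma$ uses the greedy path, which an $\mathcal{NP}$ verifier has no evident way to check. Nevertheless, lower bounds on its values can be certified.

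**Lemma 4.3.** *The set of triples $(\sigma,x,t)$, with $x\in X$ and $t$ rational, such that $f_\sigma(x)>t$ is in $\mathcal{NP}$.*

*Proof.* Call a sequence $v_1,\dots,v_h$, with $1\le h\le k$, *admissible* if

$$c(v_1,\dots,v_{i-1},u)\le c(v_1,\dots,v_i)\qquad\text{for all } i\le h \text{ and } u\in L_i(x).\tag{1}$$

An admissible sequence may *claim* any of the following numbers:

- (a) $D_h+c(v_1,\dots,v_h)-g_{h,v_h}(x)$;
- (b) $D_h+c(v_1,\dots,v_h)$, if it comes with a string $v'\ne v_h$ having the same score at step $h$;
- (c) $\mathrm{out}(v_1,\dots,v_k)$, if $h=k$.

By Lemma 4.1 a claim can be checked in polynomial time. It suffices to show that the largest claim equals $f_\sigma(x)$.

Any sequence of successive maximisers is admissible, so each of $T_1(x),\dots,T_\ell$ can be claimed.

Conversely, let $\gamma$ be claimed by $v_1,\dots,v_h$. Since $D_{j+1}+C<D_j$ and $D_j\ge1$ for $j\le k$, we have

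$$\gamma\le D_j+c(v_1,\dots,v_j)\qquad\text{for all } j\le h.\tag{2}$$

Let $j\le h$ be the least index such that $j=\ell$ or $v_j\ne w_j$. There are three cases.

1. *There is no such index.* Then $h<\ell$ and the sequence follows the greedy path. Claim (a) is $T_h(x)$. Claim (b) is unavailable because the maximiser is unique. Claim (c) requires $\ell=k+1$, and it then equals $T_\ell$.
2. *We have $j=\ell$.* Then (2) gives $\gamma\le D_\ell+c_\ell=T_\ell$.
3. *We have $j<\ell$.* As $w_j$ is the unique maximiser, $c(v_1,\dots,v_j)\le c_j-1$. By (1) it follows that $w_j\notin L_j(x)$, so $g_{j,w_j}(x)<1$. Now (2) gives $\gamma\le D_j+c_j-1<T_j(x)$.

In every case $\gamma\le f_\sigma(x)$. □

We now place all instances with $|z|=n$ in one cone. Let $n'$ be their common length. For $u\in[0,1]^{n'}$ define the affine function

$$d_\sigma(u)=\sum_{j:\sigma_j=0}u_j+\sum_{j:\sigma_j=1}(1-u_j),$$

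and let

$$P_n=\big\{(u,x,t)\in[0,1]^{n'}\times X\times[0,2H]\ \big|\ t+Hd_\sigma(u)\ge f_\sigma(x)\text{ for all }\sigma\in\{0,1\}^{n'}\big\},$$

$$K_n=\{\lambda(1,p)\mid\lambda\ge0,\ p\in P_n\}.$$

The following is the main result of this paper.

**Theorem 4.4.** *The sequence $K=(K_n)$ is well described, by inequalities with polynomially bounded integer coefficients, and has the following properties.*

1. *MEM($K$) is co-$\mathcal{NP}$-complete.*
2. *MEM($K^*$) is in $\mathcal{P}^{\mathcal{NP}}$, and every language in $\mathcal{P}^{\mathcal{NP}}$ reduces to it by a randomised polynomial time many-one reduction. The reduction never errs on positive instances, and errs with exponentially small probability on negative instances.*

*Both hardness statements also hold for WMEM, with $1/\delta$ polynomially bounded.*

*Proof.* Each $f_\sigma$ is a maximum of integers in $[0,H]$ and of such integers minus one coordinate of $x$. So $P_n$ is a polytope defined by inequalities with polynomially bounded integer coefficients, and their homogenisations define $K_n$.

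Consider the point with all $u_j=\frac12$, all coordinates of $x$ equal to $H/(2q)$, and $t=3H/2$. It satisfies every inequality with slack at least $1/(2q)$. This gives a ball $S(a,\rho)\subseteq K_n$ with $\|a\|_1$ and $1/\rho$ polynomially bounded. Let $R$ be a polynomially bounded integer with $\|(1,p)\|\le R$ on $P_n$. Then $S((1,0),1/R)\subseteq K_n^*$, and hence $K$ is well described.

Since $d_{\sigma'}(\sigma)\ge1$ for $\sigma'\ne\sigma$, and $f_{\sigma'}\le H$, we have

$$(\sigma,x,f_\sigma(x))\in P_n\qquad\text{for all }\sigma\text{ and all }x\in X.\tag{3}$$

We prove the two parts separately.

1. A vector $(\lambda,p)$ with $\lambda\le0$ is in $K_n$ only if it is zero. For $\lambda>0$ we scale to $\lambda=1$ and test directly whether $p\in[0,1]^{n'}\times X\times[0,2H]$. If so, non-membership is certified by an instance $\sigma$ together with a certificate from Lemma 4.3 that $f_\sigma(x)>t+Hd_\sigma(u)$. Thus MEM($K$) is in co-$\mathcal{NP}$.

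   For hardness, take a formula $z$, let $\sigma=(z,0\cdots0)$ and put $y=(1,\sigma,0,D_1+1)$. If $z$ is unsatisfiable then $c_1=1$, so $y\in K_n$ by Lemma 4.2 and (3). If $z$ is satisfiable then $c_1\ge2$, so $y$ violates a defining inequality by at least $1$. Its distance from $K_n$ then exceeds a known inverse polynomial $\eta$.

   Put $\theta=\eta/(\|a\|_1+\rho)$ and $\delta=\theta\rho$. The point $y+\theta a$ lies in $S(K_n,-\delta)$ in the first case and outside $S(K_n,\delta)$ in the second.

2. The upper bound follows from the first part and Lemma 3.3. For hardness, given $z$, choose $r$ at random and put $\sigma=(z,r)$. Let $y$ be the vector for which

   $$\langle y,(1,u,x,t)\rangle=t+Hd_\sigma(u)-\tfrac12 .$$

   By the definition of $P_n$ and (3), the minimum of this expression over $P_n$ is $\min_Xf_\sigma-\frac12$. By Lemma 4.2 it is at least $\frac12$ when $z\in L$. When $z\notin L$ it equals $-\frac12$, provided that $\sigma$ is good, which fails with probability at most $2^{-n-1}$.

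   Moving $y$ by at most $\delta=1/(4R)$ changes the minimum by at most $\frac14$. So $y\in S(K_n^*,-\delta)$ in the first case and $y\notin S(K_n^*,\delta)$ in the second. □

The second statement below concerns linear descriptions of the kind studied by Karp and Papadimitriou (1982) [9].

**Corollary 4.5.** *Suppose that the polynomial hierarchy does not collapse. Then MEM($K^*$) is in neither $\mathcal{NP}$/poly nor co-$\mathcal{NP}$/poly. Moreover, the cones $K_n$ cannot be defined by a set of linear inequalities of polynomial encoding length which is recognisable in $\mathcal{NP}$.*

*Proof.* With the seeds $r_n$ as advice, both satisfiability and its complement reduce to MEM($K^*$) without error. The first statement now follows from Yap's theorem.

If such a set of inequalities existed, then by the theorems of Farkas and Carathéodory every $y\in K_n^*$ would be a nonnegative combination of at most $\dim K_n$ of them. Guessing these and their certificates, and solving a linear program, would put MEM($K^*$) in $\mathcal{NP}$. □

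## 5 Pairs of Polyhedral Cones

In Lemma 4.3, departing from the greedy path could only make a point look more like a member of the cone. We now arrange for this to hold in a cone and its dual at the same time.

Let $L$ be any language in $\mathcal{P}^{\mathcal{NP}}$, with a scoring system from Lemma 3.4. Throughout this section $\sigma=(z,r_n)$ is good, $w=(w_1,\dots,w_k)$ is its greedy path, and $r_n$ serves as advice. We identify $\{0,1\}^m$ with the integers in $[0,2^m)$. We keep $D_i=(k+1-i)(C+1)$, and put

$$d=2k+1,\qquad\Gamma=d\,2^{md},\qquad M=3d\,\Gamma^{k+1}.$$

We read a vector in $\mathbb{R}^{\Delta+1}$, where $\Delta<d$, as a polynomial of degree at most $\Delta$, with the constant term first. Let $B_\theta$ be the matrix of the shift $\pi(Y)\mapsto\pi(Y+\theta)$. For an integer $\theta\in[0,2^m)$, the entries of $B_\theta$ and of $B_\theta^{-1}=B_{-\theta}$ are at most $2^{md}$ in absolute value. Hence these matrices and their transposes increase $\|\cdot\|_1$ by a factor of at most $\Gamma$.

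For a path $v=(v_1,\dots,v_k)$ we define an invertible linear map $G_v:\mathbb{R}^d\to\mathbb{R}\times\mathbb{R}^{d-1}$. Starting from $x^1=x$, we repeatedly shift and split off the first and last coefficients:

$$B_{v_i}x^i=(a_i,\ x^{i+1},\ b_i).$$

With $\Lambda_i=M^{D_i+c(v_1,\dots,v_i)}$, we set

$$G_vx=\Big(x^{k+1},\ (\Lambda_ia_i,\ b_i/\Lambda_i)_{i=1}^k\Big).$$

Similarly, starting from $y^1=y$ and writing $B_{v_i}^{-\mathsf T}y^i=(a_i^*,y^{i+1},b_i^*)$, we have

$$G_v^{-\mathsf T}y=\Big(y^{k+1},\ (a_i^*/\Lambda_i,\ \Lambda_ib_i^*)_{i=1}^k\Big).$$

For either map, the coordinate which is multiplied by $\Lambda_i$ has the form $\pi_i(v_i)$. Here $\pi_i$ is a polynomial of degree less than $d$ which depends only on the input vector and on $v_1,\dots,v_{i-1}$. For $G_v$ it is $\pi_i=x^i$. For $G_v^{-\mathsf T}$, with $y^i=(y^i_0,\dots,y^i_\Delta)$, it is

$$\pi_i(\theta)=\sum_{j=0}^{\Delta}\binom{\Delta}{j}(-\theta)^{\Delta-j}y^i_j,$$

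which satisfies $\|\pi_i\|_1\ge\|y^i\|_1$.

The lists of the previous section are replaced by

$$L_i=\{\theta\in\mathbb{Z}\cap[0,2^m)\mid|\pi_i(\theta)|<\|\pi_i\|_1/\Gamma\}.$$

Lagrange interpolation at any $d$ integers in $[0,2^m)$ bounds $\|\pi_i\|_1$ by $\Gamma$ times the largest absolute value taken there. So $|L_i|<d$. For rational input, $L_i$ can be found in polynomial time by isolating the real roots of $\pi_i^2-\|\pi_i\|_1^2/\Gamma^2$.

We call $v$ *admissible* for the given map and input if (1) holds with these lists. The greedy path is always admissible.

**Lemma 5.1.** *Let $(\xi,\zeta)$ and $(\xi',\zeta')$ be the images of one vector under $G_w$ and $G_v$, or under $G_w^{-\mathsf T}$ and $G_v^{-\mathsf T}$. If $v\ne w$ is admissible, then*

$$\|\zeta\|_1\ge\|\zeta'\|_1+d\,(|\xi|+|\xi'|),\qquad\|\zeta\|_\infty\ge\max\{\|\zeta'\|_\infty,|\xi'|\}.$$

*Proof.* Let $j$ be the first index with $v_j\ne w_j$. The coordinates of $\zeta$ and $\zeta'$ produced before step $j$ coincide. The same vector enters step $j$ on both paths, and we let $\nu$ be its $1$-norm.

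Let $\Lambda$ be the multiplier at step $j$ of the greedy path. As $w_j$ scores more than $v_j$, admissibility gives $w_j\notin L_j$. Hence step $j$ produces a coordinate of $\zeta$ of absolute value $\beta\ge\Lambda\nu/\Gamma$.

From step $j$ onwards, every coordinate on either path is at most $\Gamma^k\nu$ in absolute value before scaling. The multipliers on the path $v$ from step $j$ onwards lie in $[1,\Lambda/M]$. At step $j$ this is because the score is smaller, and at later steps it is because $D_{j+1}+C<D_j$.

Therefore $|\xi|$, $|\xi'|$ and the absolute values of the remaining coordinates of $\zeta'$ are all at most

$$\Lambda\Gamma^k\nu/M\le\beta/(3d).$$

Both inequalities follow, since $\zeta'$ has fewer than $d$ coordinates. □

We apply these maps to the following two cones, where $\alpha\in\{0,1\}$ and $\zeta\in\mathbb{R}^{d-1}$:

$$Q_\alpha=\{(s,t,\xi,\zeta)\mid s,t\ge0,\ \ \|\zeta\|_\infty\le s+t,\ \ \|\zeta\|_1+\alpha s-t\le\xi\le d(s+t)\}.$$

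**Lemma 5.2.** *Let $\Phi=d\,\xi_-+\sum_j(|\zeta_j|-\xi_+)_+$. Then $(s,t,\xi,\zeta)\in Q_\alpha^*$ if and only if*

$$s\ge\Phi-\alpha\xi_+\qquad\text{and}\qquad t\ge\Phi+\xi_+.$$

*Both right-hand sides differ from $\|\zeta\|_1$ by at most $d|\xi|$.*

*Proof.* We minimise the inner product with $(\bar s,\bar t,\bar\xi,\bar\zeta)\in Q_\alpha$ for fixed $\bar s,\bar t\ge0$. The interval for $\bar\xi$ is nonempty whenever $\|\bar\zeta\|_\infty\le\bar s+\bar t$, and the least value of $\xi\bar\xi$ on it is

$$\xi_+(\|\bar\zeta\|_1+\alpha\bar s-\bar t)-\xi_-d(\bar s+\bar t).$$

Minimising over each $\bar\zeta_j$ then leaves $\bar s(s+\alpha\xi_+-\Phi)+\bar t(t-\xi_+-\Phi)$, which proves the description.

For $\xi\ge0$ we have $\|\zeta\|_1-(d-1)\xi\le\Phi\le\|\zeta\|_1$. For $\xi<0$ we have $\Phi=\|\zeta\|_1+d|\xi|$. This gives the last statement. □

Define

$$K(v,\alpha)=\{(s,t,x)\mid(s,t,G_vx)\in Q_\alpha\},\qquad K^L_z=K(w,1-\mathrm{out}(w)).$$

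The dual of $K(v,\alpha)$ is $\{(s,t,y)\mid(s,t,G_v^{-\mathsf T}y)\in Q_\alpha^*\}$. The point $(1,2,0)$ is interior to $K^L_z$, and $(1,1,0)$ is interior to its dual. The encoding lengths of $G_w$ and its inverse are bounded by a fixed polynomial in $|z|$. Hence the family $K^L$ is well described.

**Lemma 5.3.** *The family $K^L$ has the following properties.*

1. *$z\in L$ if and only if $(1,0,0)\in K^L_z$.*
2. *MEM($(K^L)^*$) is in co-$\mathcal{NP}$/poly.*
3. *There are languages $U_0,U_1$ in co-$\mathcal{NP}$/poly such that a rational vector $p$ lies in $K^L_z$ if and only if $(z,p)\in U_1$, or both $z\in L$ and $(z,p)\in U_0$.*

*Proof.* The first part is immediate from the definition of $Q_\alpha$.

For the second part we claim that $p=(s,t,y)$ lies in $(K_z^L)^*$ if and only if $p\in K(v,1-\mathrm{out}(v))^*$ for every $v$ admissible for $y$. Given $r_n$, this is a co-$\mathcal{NP}$ condition. It is sufficient because $w$ is admissible. Conversely, let $p\in(K_z^L)^*$ and let $v\ne w$ be admissible. Lemmas 5.1 and 5.2 give

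$$\min\{s,t\}\ge\|\zeta\|_1-d|\xi|\ge\|\zeta'\|_1+d|\xi'|,$$

so $(s,t,\xi',\zeta')$ lies in both $Q_0^*$ and $Q_1^*$.

For the third part let $U_\alpha=\{(z,p)\mid p\in K(w,\alpha)\}$. The stated equivalence holds because $Q_1\subseteq Q_0$. Suppose that $(s,t,\xi,\zeta)\in Q_\alpha$ and that $v\ne w$ is admissible. By Lemma 5.1,

$$\max\{\|\zeta'\|_\infty,|\xi'|\}\le s+t,\qquad\|\zeta'\|_1-\xi'\le\|\zeta\|_1-\xi\le t-\alpha s,$$

so $(s,t,\xi',\zeta')\in Q_\alpha$. Thus $p\in K(w,\alpha)$ if and only if $p\in K(v,\alpha)$ for every admissible $v$. Given $r_n$, this is again a co-$\mathcal{NP}$ condition. □

We say that a family $K$ has *type* $(\mathcal{A},\mathcal{B})$ if MEM($K$) is $\mathcal{A}$-hard and in $\mathcal{A}$/poly, while MEM($K^*$) is $\mathcal{B}$-hard and in $\mathcal{B}$/poly.

**Theorem 5.4.** *Let $\mathcal{A}$ and $\mathcal{B}$ be classes which contain co-$\mathcal{NP}$ and are contained in $\mathcal{P}^{\mathcal{NP}}$. Suppose that each has a complete language and is closed under reductions, finite unions and finite intersections. Then there is a well described family of type $(\mathcal{A},\mathcal{B})$.*

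*Proof.* Take complete languages $A$ and $B$ for the two classes. Put $K_{0z}=K^A_z$ and $K_{1z}=(K^B_z)^*$. The first part of Lemma 5.3 gives both hardness statements. The other two parts, with the closure assumptions, give both upper bounds. □

**Corollary 5.5.** *Suppose that the polynomial hierarchy does not collapse, and let each of $\mathcal{A},\mathcal{B}$ be one of $\mathcal{NP}$, co-$\mathcal{NP}$, $\mathcal{P}^{\mathcal{NP}[\log]}$ and $\mathcal{P}^{\mathcal{NP}}$. A well described family of type $(\mathcal{A},\mathcal{B})$ exists if and only if either neither class is $\mathcal{NP}$, or one is $\mathcal{NP}$ and the other is co-$\mathcal{NP}$.*

*Proof.* Theorem 5.4 covers the pairs which do not involve $\mathcal{NP}$. For the type ($\mathcal{NP}$, co-$\mathcal{NP}$), take $K_z=\{(s,t)\mid|t|\le\lambda_zs\}$, where $\lambda_z=2$ if $z$ encodes a satisfiable formula and $\lambda_z=1$ otherwise. Its dual has the reverse type.

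In each remaining case, Lemma 3.3 would place an $\mathcal{NP}$-hard problem in co-$\mathcal{NP}$/poly. □

## 6 Non-Polyhedral Cones

We turn to the second question of the introduction, for which a single cone in $\mathbb{R}^3$ suffices. We identify strings with positive integers written in binary. A language is *co-r.e.* if its complement is recursively enumerable, and *nontrivial* if neither it nor its complement is empty. The next proof uses the familiar device of encoding a halting time in a small real number.

**Lemma 6.1.** *Let $A$ be co-r.e. There is a convex function $g_A:[0,\infty)\to[0,\infty)$ of quadratic growth, with $g_A(0)=0$, which has the following properties. Here $g_A^*(y)=\sup_{x\ge0}(xy-g_A(x))$ and $p_j=(j,\binom j2+\frac1{10})$ for $j\ge1$.*

1. *The point $p_j$ lies in the epigraph of $g_A$ if and only if $j\in A$.*
2. *For all other rational points, membership of this epigraph is decidable in polynomial time.*
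3. *For rational $y\ge0$ and $t$, the inequality $t\ge g_A^*(y)$ is decidable in polynomial time.*

*Proof.* Take a machine which halts exactly on the complement of $A$. Put $\varepsilon_j=2^{-T}/20$ if it halts on $j$ after $T$ steps, and $\varepsilon_j=0$ if it never halts. Let $\kappa_j=\frac1{10}+\varepsilon_j$ and $\omega=\sqrt2-1$. We define $g_A$ as the supremum of the lines

$$\lambda_j(x)=jx-\tbinom{j+1}{2}\quad(j\ge0),\qquad\mu_j(x)=\tbinom j2+\kappa_j+(j-\omega)(x-j)\quad(j\ge1).$$

The lines $\lambda_{j-1}$ and $\lambda_j$ meet at $x=j$. The line $\mu_j$ cuts off this corner between

$$x_j^-=j-\frac{\kappa_j}{1-\omega}\qquad\text{and}\qquad x_j^+=j+\frac{\kappa_j}{\omega},$$

both of which are within $\frac12$ of $j$. Thus $g_A=0$ on $[0,\frac12]$, and $g_A=\max\{\lambda_{j-1},\mu_j,\lambda_j\}$ on $[j-\frac12,j+\frac12]$. This proves the first part. It also shows that for $j-1\le y\le j$,

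$$g_A^*(y)=\max\Big\{\tbinom j2+(y-j+1)x_j^-,\ \ \tbinom{j+1}2+(y-j)x_j^+\Big\}.\tag{4}$$

Comparisons with the $\lambda_j$ are rational. Every other comparison asks for the sign of $a+b\sqrt2+e\,\varepsilon_j$, where $a,b\in\mathbb{Q}$ and $e\in\mathbb{Q}(\sqrt2)$ are computable in polynomial time.

Suppose that $(a,b)\ne(0,0)$. Then $|a+b\sqrt2|\ge|a^2-2b^2|/(|a|+2|b|)$, and the right-hand side is a positive rational of polynomial encoding length. We run the machine for polynomially many steps. Either we learn $\varepsilon_j$ exactly, or we learn that it is too small to affect the sign.

Suppose instead that $a=b=0$. In a comparison with $\mu_j$, this happens only at the point $p_j$. In a comparison with a term of (4), the equation $b=0$ forces the factor $y-j+1$ or $y-j$ in that term to vanish, and then $e=0$. □

**Theorem 6.2.** *For nontrivial languages $A$ and $B$ the following are equivalent.*

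1. *There is a proper cone $K\subseteq\mathbb{R}^3$ such that WMEM($K$) and WMEM($K^*$) are solvable in polynomial time, MEM($K$) is many-one equivalent to $A$, and MEM($K^*$) is many-one equivalent to $B$.*
2. *Both $A$ and $B$ are co-r.e.*

*In particular, there is a proper cone for which MEM($K$) is co-$\mathcal{NP}$-complete and MEM($K^*$) is in $\mathcal{P}$.*

*Proof.* Assume the first statement, and fix a ball $S(a,\rho)\subseteq K$ with rational data. A rational point $y$ is outside $K$ if and only if, for some positive integer $i$, the weak membership algorithm asserts that $y+a/i\notin S(K,-\rho/i)$. So $A$ is co-r.e., and likewise $B$.

Assume the second statement. Put $f(x)=g_A(x)$ for $x\ge0$ and $f(x)=g_B^*(-x)$ for $x\le0$. This is a convex function of quadratic growth. Its conjugate is $f^*(y)=g_A^*(y)$ for $y\ge0$ and $f^*(y)=g_B(-y)$ for $y\le0$. Let

$$K=\{(s,x,t)\mid s>0,\ t\ge sf(x/s)\}\cup\{(0,0,t)\mid t\ge0\}.$$

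This is a proper cone, with dual

$$K^*=\{(a,y,b)\mid b>0,\ a\ge bf^*(-y/b)\}\cup\{(a,0,0)\mid a\ge0\}.$$

By Lemma 6.1, strong membership of either cone is decidable in polynomial time except on the rays which correspond to the points $p_j$. On those rays it is the question whether $j\in A$ for $K$, and whether $j\in B$ for $K^*$. This gives the two equivalences.

To solve WMEM, move the input by less than $\delta$ to a rational point off these rays, and decide strong membership there. □

This example relies on the membership test being required to work only at rational points. We finish by showing that a test which works at all real points does yield information about the dual.

An *existential formula* is a Boolean combination of polynomial inequalities with integer coefficients, preceded by existential quantifiers over $\mathbb{R}$, with powers written out as products. The class $\exists\mathbb{R}$ consists of the problems reducible to the truth of existential sentences, and $\forall\mathbb{R}$ consists of their complements. The next lemma is a nondeterministic form of the finite difference approach to separation, used for example by Lee, Sidford and Vempala (2018) [11].

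**Lemma 6.3.** *Suppose that we are given existential formulas for a proper cone $K\subseteq\mathbb{R}^N$ and for its complement. Then we can construct in polynomial time an existential formula in $(y,\eta)$ which expresses $\operatorname{dist}_\infty(y,K^*)<\eta$.*

*Proof.* Let $e_1,\dots,e_N$ be the standard basis. For $\varepsilon>0$, call a unit vector $g$ *$\varepsilon$-certified* if there is an $x\notin K$ such that

$$x+\varepsilon g\pm(e_j-g_jg)\in K\qquad\text{for all } j \text{ and both signs}.$$

This is an existential condition of polynomial length.

Suppose that it holds, and choose $h\in K^*$ with $\langle h,x\rangle<0$. Then $|h_j-g_j\langle h,g\rangle|<\varepsilon\langle h,g\rangle$ for all $j$. Hence $\langle h,g\rangle>0$, and $g$ is within $\varepsilon$ of $h/\langle h,g\rangle\in K^*$ in the maximum norm.

Conversely, let the unit vector $g$ generate a ray of $K^*$ which is exposed by $x_0\in K$. The tangent cone of $K$ at $x_0$ is then the halfspace $\langle g,\cdot\rangle\ge0$. Each vector $b=\varepsilon g\pm(e_j-g_jg)$ is interior to this halfspace, so $x_0+\delta b$ is interior to $K$ for all small $\delta>0$. Taking $x=(x_0-\delta'g)/\delta$ with $\delta'>0$ small enough shows that $g$ is $\varepsilon$-certified.

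By the theorems of Straszewicz and Carathéodory [16, Sections 17 and 18], nonnegative combinations of $N$ generators of exposed rays are dense in $K^*$. Therefore $\operatorname{dist}_\infty(y,K^*)<\eta$ if and only if there are $\varepsilon>0$, numbers $\lambda_i\ge0$ and $\varepsilon$-certified vectors $g^1,\dots,g^N$ with

$$\Big\|y-\sum_i\lambda_ig^i\Big\|_\infty+\varepsilon\sum_i\lambda_i<\eta.$$ □

**Theorem 6.4.** *Suppose that we are given existential formulas for a proper cone $K$ and for its complement, and a rational linear system $Fx=b$. Then we can construct in polynomial time two existential sentences, one true exactly when the system has a solution in $K$, and the other true exactly when it has none.*

*Consequently, if such formulas can be computed in polynomial time for a family $K$, then MEM($K^*$) is in $\exists\mathbb{R}\cap\forall\mathbb{R}$.*

*Proof.* The first sentence is immediate. For the second we use the fact that a satisfiable quantifier-free formula has a real solution of $1$-norm at most $R=2^{2^p}$, where $p$ is a fixed polynomial in its length; see Basu and Roy (2010) [1]. The number $R$ can be defined by $p$ squarings.

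The system therefore has no solution in $K$ if and only if $b$ is outside the compact convex set $\{Fx\mid x\in K,\ \|x\|_1\le R\}$. By the minimax theorem,

$$\min\{\langle y,x\rangle\mid x\in K,\ \|x\|_1\le R\}=-R\operatorname{dist}_\infty(y,K^*).$$

By strict separation, there is thus no solution if and only if there are $v$ and $\eta$ with

$$\operatorname{dist}_\infty(F^{\mathsf T}v,K^*)<\eta\qquad\text{and}\qquad\langle v,b\rangle\le-R\eta.$$

Lemma 6.3 turns this into an existential sentence. Finally, $y\in K^*$ if and only if $\langle y,x\rangle=-1$ has no solution in $K$. □

Theorem 6.2 shows that, unless $\mathcal{P}=\mathcal{NP}$, the hardness of the completely positive cone could not have been deduced from the co-$\mathcal{NP}$-completeness of strong copositive membership by a general duality principle. The quantitative work in [5] filled a real gap. Theorem 4.4 shows likewise that, unless the hierarchy collapses, a proof of the conjecture of Jarre and Schmallowsky must use more than the complexity class of the copositive cone. One further property is available there, since a vector $x\ge0$ with $x^{\mathsf T}Yx<0$ refutes the copositivity of $Y$ and also supplies a valid inequality. We leave open whether the randomness in Theorem 4.4 and the advice in Theorem 5.4 can be removed, and whether Theorem 5.4 holds for sequences as well as families.
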